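\documentclass[10pt,reqno]{article}

\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Reverse Hoeffding inequalities for Markov chains}
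\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how large a deviation every stationary Markov chain with absolute spectral gap at least \(1-\lambda\) must be able to produce. For the number of visits to sets of stationary measure \(\mu\), the answer at time \(n\) is exactly \(\lceil G^n(0)\rceil\), where \(G\) is the lift of an explicit piecewise M\"obius homeomorphism of the circle. The guaranteed frequency of visits is thus a rotation number. It is a devil's staircase in \(\mu\), and it equals one precisely when \(\mu\ge 2\lambda/(1+\lambda)\). The transition is abrupt: one more visit is impossible for some chain, while two fewer are reached with probability at least \(\lambda^n/n\) by every chain. The base \(\lambda\) is optimal at the left endpoint of every step of the staircase. The proof follows a softened support size of all level sets of the count at once, and the extremal chain is a rotated minification process. For general bounded observables we obtain an exact variational description of the unavoidable deviation and an explicit lower bound on the tail. Finally, we show that the resolvent equation of \citet{kachaiev2026}, read at \(-\lambda\), bounds the moment generating function from below. This improves the lower bound of \citet{afwz1995} for expander walks and extends it to the optimal range of densities.
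\end{abstract}

\section{Introduction}

Consider a stationary Markov chain \((X_t)_{t\ge1}\) on a measurable space \(\cX\), with kernel \(P\) and invariant law \(\pi\), and the sum \(S_n:=\sum_{t=1}^n f_t(X_t)\) of observables \(f_t:\cX\to[a_t,b_t]\). If \(P\) has norm at most \(\lambda<1\) on the mean-zero functions in \(L^2(\pi)\), then
\begin{equation}
\label{eq:hoeffding}
\bbP_\pi\{S_n-\bbE_\pi S_n\ge\varepsilon\}
\le\exp\left(-\frac{1-\lambda}{1+\lambda}\,\frac{2\varepsilon^2}{\sum_{t=1}^n(b_t-a_t)^2}\right)
\end{equation}
by \citet{fan2021}. This limits how likely dependence can make a deviation. Dependence can also make a deviation less likely, and can forbid it altogether. We ask how far this goes: which deviations must every such chain be able to produce, and how unlikely can they be?

\medskip
For the number \(N_n\) of visits to a set of measure \(\mu\), the first question has an exact answer. Put
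\begin{equation}
\label{eq:intro-T}
T(s):=\frac{s}{\lambda^2+(1-\lambda^2)s},\qquad s\in[0,1],
\end{equation}
extend \(T\) to \(\bbR\) by \(T(x+1)=T(x)+1\), and let \(x_0:=0\) and \(x_t:=T(x_{t-1})+\mu\). Theorem~\ref{thm:counts} states that every chain satisfies
\begin{equation}
\label{eq:intro-main}
\bbP_\pi\{N_n\ge\lceil x_n\rceil\}>0,
\qquad
\bbP_\pi\{N_n\ge\lceil x_n\rceil-2\}\ge\frac{\lambda^n}{n},
\end{equation}
and that one particular chain satisfies \(N_n\le\lceil x_n\rceil\) almost surely for all \(n\). The worst-case tail probability therefore drops from at least \(\lambda^n/n\) to zero within three consecutive levels. The drop occurs at the frequency \(\lim_n x_n/n\), which is the rotation number of the circle map \(x\mapsto T(x)+\mu\). This frequency locks onto every rational value in \((0,1]\) for an interval of values of \(\mu\).

\medskip
Upper bounds are well developed. \citet{leon2004} obtained the sharp bound for finite reversible chains by comparison with a two-state chain. \citet{miasojedow2014} and \citet{fan2021} passed to general state spaces, and \citet{rao2017} gave a sharp bound for sets of small measure. Recently, \citet{kachaiev2026} reduced the proof of \eqref{eq:hoeffding} to a factorization of \(P\) through the Le\'on--Perron operator and a scalar resolvent condition, and \citet{zhu2026} used resolvent estimates to derive Bernstein inequalities under weaker assumptions. Much less is known in the opposite direction. \citet{afwz1995} bounded from below the probability that an expander walk stays in a set of measure \(\mu>6\lambda\). \citet{peligrad2012} proved the lower bound \(\Var S_n\ge\frac{1-\lambda}{1+\lambda}\sum_t\Var f_t(X_t)\). Reverse hypercontractivity \citep{mossel2013} bounds transition probabilities between sets from below, but it requires more than a spectral gap. To our knowledge, the worst-case range of \(S_n\) has not been determined before. Section~\ref{sec:comparison} compares our results with the closest ones.

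\medskip
The proof of \eqref{eq:intro-main} has two ingredients. The first is a softened measure of the support of a nonnegative function, which one transition of the chain increases according to \(T\). The second is the subadditivity of the extension of \(T\) to the real line. It allows us to add these soft measures over all levels of the count and to follow a single number. The argument uses the gap only through the bound \(\norm{K}\le1\) on the middle factor in the factorization of \citet{kachaiev2026}. It is sharp because there is a chain for which \(K\) is an isometry.

\medskip
Section~\ref{sec:general} applies the first ingredient to arbitrary bounded observables. Section~\ref{sec:mgf} treats the moment generating function (MGF). There we replace \(\lambda\) by \(-\lambda\) in the resolvent condition of \citet{kachaiev2026}. The Le\'on--Perron operator then defines an indefinite form, and the upper bound turns into a lower bound. This lower bound holds on exactly one side of a threshold, which for indicators is the edge of the top step of the staircase.

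\section{Reverse Hoeffding inequality for visit counts}
\label{sec:counts}

\paragraph{Notation.}
All sets and functions are measurable, and \(L^2(\pi)\) is the real Hilbert space. We write \(\pi(h):=\int h\,d\pi\), and \(\Pi\) for the projection \(h\mapsto\pi(h)\one\). For real \(s\), let \(Q_s:=\Pi+s(I-\Pi)\); for \(s=\lambda\) this is the Le\'on--Perron operator. The fractional part of \(x\) is \(\{x\}\), and \(x_+:=\max(x,0)\).

\paragraph{Setup.}
Fix \(\lambda\in(0,1)\). A \emph{\(\lambda\)-chain} is a stationary Markov chain, not necessarily reversible, with \(\norm{P-\Pi}\le\lambda\). The adjoint \(P^*\) preserves positivity, constants and means. By the Markov property, if \(Z\) is a bounded function of \(X_1,\dots,X_t\) with \(\bbE_\pi[Z\mid X_t]=h(X_t)\), then \(\bbE_\pi[Z\mid X_{t+1}]=(P^*h)(X_{t+1})\). The gap assumption says that \(K:=\Pi+\lambda^{-1}(P-\Pi)\) is a contraction. Since \(P=Q_\lambda^{1/2}KQ_\lambda^{1/2}=Q_\lambda K\), this gives
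\begin{equation}
\label{eq:gap}
\pi\big((P^*g)^2\big)\le\la g,Q_{\lambda^2}g\ra=\lambda^2\pi(g^2)+(1-\lambda^2)\pi(g)^2 .
\end{equation}

Let \(D(s):=\lambda^2+(1-\lambda^2)s\), so that \(T(s)=s/D(s)\) and \(T'(s)=\lambda^2/D(s)^2\) on \((0,1)\). The extension of \(T\) is an increasing homeomorphism of \(\bbR\) with \(T(x)\ge x\). It is strictly concave between consecutive integers, and at each integer its slope jumps up from \(\lambda^2\) to \(\lambda^{-2}\). It is also subadditive:
\begin{equation}
\label{eq:subadd}
T(u+v)\le T(u)+T(v).
\end{equation}
Indeed, \(T(x)-x\) is \(1\)-periodic, concave on \([0,1]\), and zero at the integers. For \(u,v\in[0,1]\) with \(u+v\le1\), concavity gives \eqref{eq:subadd}. If \(u+v>1\), apply the same argument to the reflected function at the points \(1-u\) and \(1-v\).

\medskip
The main result follows. We prove it after two remarks, using four lemmas that are established afterwards.

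\begin{theorem}
\label{thm:counts}
Let \(\mu_1,\dots,\mu_n\in[0,1]\), and define \(x_0:=0\) and \(x_t:=T(x_{t-1})+\mu_t\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every \(\lambda\)-chain and all sets \(A_t\) with \(\pi(A_t)\ge\mu_t\), the count \(N_n:=\sum_{t=1}^n\one_{A_t}(X_t)\) satisfies
\[
\bbP_\pi\{N_n\ge\lceil x_n\rceil\}>0
\qquad\text{and}\qquad
\bbP_\pi\{N_n\ge\lceil x_n\rceil-2\}\ge\frac{\lambda^n}{n}.
\]
\item There are a \(\lambda\)-chain and sets \(A_t\) with \(\pi(A_t)=\mu_t\) such that \(N_n\le\lceil x_n\rceil\) almost surely. If all \(\mu_t\) are equal, a single chain and a single set serve for every \(n\).
\end{enumerate}
\end{theorem}

Passing to the complements of the sets gives the corresponding statement for the lower tail.

\begin{remark}
As \(\lambda\to0\), the recursion gives \(\lceil x_n\rceil=n\) for positive \(\mu_t\), as for independent variables. As \(\lambda\to1\), \(x_n\) tends to \(\sum_t\mu_t\). For \(\lambda=\mu_t=1/2\) one finds \(x_3\approx2.13\) and \(x_4\approx2.88\). Thus three consecutive visits are possible for every chain, while some chain rules out four.
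\end{remark}

\begin{remark}
By Lemma~\ref{lem:embed} below, part (i) also holds for time-inhomogeneous chains in which consecutive states have maximal correlation at most \(\lambda\).
\end{remark}

\begin{proof}
(i) Define the \emph{soft indicator}
\begin{equation}
\label{eq:phi}
\phi(y):=1-(1-y)_+^2,\qquad y\ge0 .
\end{equation}
It is nondecreasing, equals \(1\) on \([1,\infty)\), and satisfies \(2y-y^2\le\phi(y)\le2y\). For integer \(k\), let \(h_{t,k}(x):=\bbP_\pi\{N_t\ge k\mid X_t=x\}\). We set \(h_{0,k}:=1\) for \(k\le0\) and \(h_{0,k}:=0\) for \(k\ge1\). Then
\[
h_{t,k}=\one_{A_t}\,P^*h_{t-1,k-1}+\one_{A_t^c}\,P^*h_{t-1,k}.
\]
On \(A_t\) the levels are shifted by one, and \(h_{t-1,-1}=1\). Hence, for every \(c\ge1\),
\begin{equation}
\label{eq:add-step}
\sum_{k\ge0}\pi\big(\phi(c\,h_{t,k})\big)
=\pi(A_t)+\sum_{k\ge0}\pi\big(\phi(c\,P^*h_{t-1,k})\big).
\end{equation}
All these sums have finitely many nonzero terms.

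Fix \(\eta\in(0,1)\), and let \(x_t^\eta\) solve the recursion of the theorem with \(x_0^\eta:=-\eta\). We claim that there are numbers \(c_t\ge1\) with
\begin{equation}
\label{eq:invariant}
\sum_{k\ge0}\pi\big(\phi(c_th_{t,k})\big)-\eta\lambda^{2t}c_t^2\ \ge\ 1+x_t^\eta .
\end{equation}
For \(t=0\), take \(c_0=1\). Suppose that \eqref{eq:invariant} holds at time \(t-1\). Its right-hand side is at least \(1-\eta>0\), so Lemma~\ref{lem:all-levels} applies to the functions \(c_{t-1}h_{t-1,k}\) with the penalty \(\omega=\eta\lambda^{2(t-1)}c_{t-1}^2\). It provides \(\kappa\ge1\) such that \(c_t:=\kappa c_{t-1}\) satisfies
\[
\sum_{k\ge0}\pi\big(\phi(c_tP^*h_{t-1,k})\big)-\eta\lambda^{2t}c_t^2\ \ge\ T(1+x_{t-1}^\eta)=1+T(x_{t-1}^\eta).
\]
Together with \eqref{eq:add-step}, this proves \eqref{eq:invariant} at time \(t\).

Now let \(\ell\) be an integer with \(0\le\ell\le x_n^\eta\). In \eqref{eq:invariant} at time \(n\), the levels \(k\le\ell\) contribute at most \(\ell+1\). The remaining levels contribute at most \(2c_n\sum_{k>\ell}\bbP_\pi\{N_n\ge k\}=2c_n\bbE_\pi(N_n-\ell)_+\). Therefore
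\[
2c_n\,\bbE_\pi(N_n-\ell)_+\ge(x_n^\eta-\ell)+\eta\lambda^{2n}c_n^2 ,
\]
and the AM--GM inequality eliminates the unknown \(c_n\):
\begin{equation}
\label{eq:stoploss}
\bbE_\pi(N_n-\ell)_+\ge\lambda^n\sqrt{\eta\,(x_n^\eta-\ell)} .
\end{equation}
For the first assertion we may assume \(x_n>0\). Take \(\ell=\lceil x_n\rceil-1\) and \(\eta\) so small that \(x_n^\eta>\ell\). For the second we may assume \(\lceil x_n\rceil\ge3\). Take \(\ell=\lceil x_n\rceil-3\) and let \(\eta\uparrow1\), so that \(x_n^\eta\to x_n-1>\ell+1\). Then \eqref{eq:stoploss} gives \(\bbE_\pi(N_n-\ell)_+\ge\lambda^n\), and it remains to use \((N_n-\ell)_+\le n\,\one_{\{N_n\ge\ell+1\}}\).

\medskip\noindent
(ii) Let \(X_0\) be uniform on \([0,1)\). Let \(U_1,U_2,\dots\) be independent of each other and of \(X_0\), each equal to \(1\) with probability \(\lambda^2\) and uniform on \([0,1)\) otherwise. Define
\begin{equation}
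\label{eq:extremal}
X_t:=\min\big(T(X_{t-1}),U_t\big)+\mu_t \pmod 1,
\qquad A_t:=[0,\mu_t).
\end{equation}
Rotations preserve Lebesgue measure. By Lemma~\ref{lem:minification}, each \(X_t\) is therefore uniform, and each transition has norm \(\lambda\) on mean-zero functions. The reduction modulo \(1\) subtracts \(1\) exactly when \(X_t\in A_t\). Hence \(\wt X_t:=N_t+X_t\) satisfies
\begin{equation}
\label{eq:lift}
\wt X_t=\min\big(T(\wt X_{t-1}),\ \lfloor\wt X_{t-1}\rfloor+U_t\big)+\mu_t\le T(\wt X_{t-1})+\mu_t .
\end{equation}
Since \(\wt X_0<1\), induction gives \(\wt X_n<1+x_n\), and so \(N_n\le\lceil x_n\rceil\). If the \(\mu_t\) are equal, \eqref{eq:extremal} is already a \(\lambda\)-chain with a single set. Otherwise we apply Lemma~\ref{lem:embed}.
\end{proof}

We turn to the lemmas. The first two are stated for a \(\lambda\)-chain.

\begin{lemma}[Soft expansion of one level]
\label{lem:one-level}
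Let \(h\ge0\) be bounded, and put \(a:=\pi(\min(h,1))\) and \(s:=\pi(\phi(h))\). For every \(b\in[0,1]\) and every \(\kappa\ge1/D(b)\),
\begin{equation}
\label{eq:one-level}
\pi\big(\phi(\kappa P^*h)\big)\ge\frac{\lambda^2s+(1-\lambda^2)(2ab-a^2)}{D(b)^2}.
\end{equation}
For \(b=a\), the right-hand side equals \(L_a(s)\), where \(L_a\) is the tangent line to \(T|_{[0,1]}\) at \(a\). In particular,
\begin{equation}
\label{eq:soft-tanner}
\pi\big(\phi(\lambda^{-2}P^*h)\big)\ge T\big(\pi(\phi(h))\big).
\end{equation}
\end{lemma}

\begin{proof}
Let \(g:=\min(h,1)\), so that \(s=2a-\pi(g^2)\). Using in turn the positivity of \(P^*\), the bound \(\phi(y)\ge2y-y^2\), and \eqref{eq:gap},
\[
\pi\big(\phi(\kappa P^*h)\big)
\ge\pi\left(\phi\Big(\frac{P^*g}{D(b)}\Big)\right)
\ge\frac{2aD(b)-\lambda^2\pi(g^2)-(1-\lambda^2)a^2}{D(b)^2}.
\]
Expanding \(D(b)\) in the numerator gives \eqref{eq:one-level}. For \(b=a\), the right-hand side is affine in \(s\), has slope \(\lambda^2/D(a)^2\), and takes the value \(T(a)\) at \(s=a\). Finally, \(L_a\ge T\) on \([0,1]\) by concavity, and \(1/D(a)\le\lambda^{-2}\).
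\end{proof}

\begin{lemma}[Soft expansion of all levels]
\label{lem:all-levels}
Let \(h_0\ge h_1\ge\dots\ge h_m\ge0\) be bounded, let \(\omega>0\), and suppose that \(z:=\sum_k\pi(\phi(h_k))-\omega\) is positive. Then there is \(\kappa\ge1\) such that
\[
\sum_k\pi\big(\phi(\kappa P^*h_k)\big)-\lambda^2\kappa^2\omega\ge T(z).
\]
\end{lemma}

\begin{proof}
Let \(a_k\) and \(s_k\) be the numbers attached to \(h_k\) in Lemma~\ref{lem:one-level}. The sequence \((a_k)\) is nonincreasing. Since \(z>0\), there is an index \(j\) with
\[
\omega':=\omega-\sum_{k>j}s_k\in[0,s_j).
\]
Put \(\kappa:=1/D(a_j)\). We split the penalty among the levels \(k\ge j\).

If \(k>j\), then \(a_k\le a_j\), and \eqref{eq:one-level} with \(b=a_j\) gives
\[
\pi\big(\phi(\kappa P^*h_k)\big)-\lambda^2\kappa^2s_k\ge0 .
\]
If \(k=j\), we use that \(L_{a_j}\) has slope \(\lambda^2\kappa^2\):
\[
\pi\big(\phi(\kappa P^*h_j)\big)-\lambda^2\kappa^2\omega'
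\ge L_{a_j}(s_j-\omega')\ge T(s_j-\omega').
\]
If \(k<j\), then \(\kappa\ge1/D(a_k)\), and \eqref{eq:one-level} with \(b=a_k\) gives \(\pi(\phi(\kappa P^*h_k))\ge T(s_k)\). Adding these inequalities and applying \eqref{eq:subadd},
\[
\sum_k\pi\big(\phi(\kappa P^*h_k)\big)-\lambda^2\kappa^2\omega
\ge\sum_{k<j}T(s_k)+T(s_j-\omega')\ge T(z). \qedhere
\]
\end{proof}

\begin{remark}[The role of the penalty]
Using \eqref{eq:soft-tanner} at every level would give a bound of order \(\lambda^{2n}\), because almost empty levels need the largest factor \(\kappa=\lambda^{-2}\). The penalty lets us give up those levels. The factor \(\kappa\) then depends on the chain, but it cancels in \eqref{eq:stoploss}.
\end{remark}

The next lemma describes the extremal transition. In the coordinate \(\log(x/(1-x))\), it is the autoregressive logistic process of \citet{arnold1989}; see also \citet{yeh1988}.

\begin{lemma}[The minification kernel]
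\label{lem:minification}
Let \(X\) be uniform on \([0,1)\), let \(U\) be independent of \(X\) and distributed as in \eqref{eq:extremal}, and let \(X':=\min(T(X),U)\). Then \(X'\) is uniform, and the transition operator \(P_0\) from \(X\) to \(X'\) satisfies \(\Var(P_0h)=\lambda^2\Var(h)\) for all \(h\in L^2[0,1)\).
\end{lemma}

\begin{proof}
For \(v\in[0,1)\), let \(\chi_v:=\one_{[v,1)}\) and \(d(v):=\bbP\{U\ge v\}=1-(1-\lambda^2)v\). Then
\[
P_0\chi_v=d(v)\,\chi_{T^{-1}(v)},
\qquad
d(v)\,T^{-1}(v)=\lambda^2v,
\qquad
d(v)\big(1-T^{-1}(v)\big)=1-v .
\]
The first and third identities show that \(X'\) is uniform. For \(v\le v'\) we have \(\Cov(\chi_v,\chi_{v'})=v(1-v')\), and so
\[
\Cov(P_0\chi_v,P_0\chi_{v'})
=d(v)\,T^{-1}(v)\cdot d(v')\big(1-T^{-1}(v')\big)
=\lambda^2\Cov(\chi_v,\chi_{v'}).
\]
The functions \(\chi_v\) span a dense subspace, which proves the claim.
\end{proof}

\begin{lemma}[Stationary embedding]
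\label{lem:embed}
Let \(Z_1,\dots,Z_n\) be a Markov chain with marginals \(\pi_t\) and kernels \(P_t\) such that \(\Var_{\pi_t}(P_th)\le\lambda^2\Var_{\pi_{t+1}}(h)\) for all \(h\in L^2(\pi_{t+1})\). Then there are a \(\lambda\)-chain \((X_t)\) and maps \(\varphi_t\) such that \((\varphi_t(X_t))_{t\le n}\) has the law of \((Z_t)_{t\le n}\).
\end{lemma}

\begin{proof}
Take \(\pi:=\pi_1\otimes\dots\otimes\pi_n\). From the state \((z_1,\dots,z_n)\), draw independently \(z_1'\sim\pi_1\) and \(z_{t+1}'\sim P_t(z_t,\cdot)\) for \(t<n\). This kernel preserves \(\pi\), and we let \(\varphi_t\) be the \(t\)-th coordinate. Up to a permutation of the coordinates, its operator is the tensor product of \(P_1,\dots,P_{n-1}\) and an averaging operator. Each factor fixes constants and maps mean-zero functions to mean-zero functions with norm at most \(\lambda\). Hence so does the product, as in \citet{witsenhausen1975}.
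\end{proof}

\subsection{The guaranteed frequency is a rotation number}

Let \(\mu_t=\mu\) for all \(t\), and put \(G=G_\mu:=T+\mu\). This is an increasing homeomorphism of \(\bbR\) that commutes with integer translations. We use the following standard facts about such maps \citep[Section~11.1]{katok1995}. The rotation number \(\rho(\mu):=\lim_nG^n(0)/n\) exists, is continuous and nondecreasing in \(\mu\), and satisfies
\begin{equation}
\label{eq:rotation}
|G^n(0)-n\rho(\mu)|<1 .
\end{equation}
For integers \(p\) and \(q\ge1\), one has \(\rho(\mu)\ge p/q\) if and only if \(G^q(y)\ge y+p\) for some \(y\). The same holds with both inequalities reversed.

Since \(x_n=G^n(0)\), Theorem~\ref{thm:counts} identifies \(\rho(\mu)\) as the largest frequency of visits that every \(\lambda\)-chain can achieve. Clearly \(\rho(0)=0\) and \(\rho(1)=1\). The next proposition implies that \(\rho\) is locally constant on a dense open set, so that its graph is a devil's staircase.

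\begin{proposition}[The staircase]
\label{prop:staircase}
For every rational \(p/q\in(0,1]\), the set \(\{\mu\in[0,1]:\rho(\mu)=p/q\}\) is a closed interval of positive length. Its right endpoint is the unique solution of \(G_\mu^q(0)=p\). The interval with \(\rho=1\) is \([2\lambda/(1+\lambda),1]\).
\end{proposition}

\begin{proof}
The map \(\mu\mapsto G_\mu^q(0)\) is continuous and increases strictly from \(0\) to \(q\), so it takes the value \(p\) at a unique \(\mu_+\). For \(\mu=\mu_+\), every corner of \(G^q\) lies on the orbit of an integer, and is thus a zero of \(G^q(y)-y-p\). This function is strictly concave between consecutive corners, and hence positive there. For \(\mu>\mu_+\) it is positive everywhere, so \(\rho(\mu)>p/q\). For \(\mu\) slightly below \(\mu_+\) it takes both signs, so \(\rho(\mu)=p/q\).

Finally, \(\rho(\mu)=1\) if and only if \(\mu+\max_s(T(s)-s)\ge1\). The maximum is attained at \(s=\lambda/(1+\lambda)\) and equals \((1-\lambda)/(1+\lambda)\).
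\end{proof}

We next show that the base \(\lambda\) in Theorem~\ref{thm:counts} cannot be improved at the left endpoint of any step.

\begin{proposition}[Exact exponent]
\label{prop:exponent}
Let \(\mu\) be the left endpoint of the interval on which \(\rho=p/q\in(0,1]\), and fix \(C\ge3\). Then
\[
\inf\ \bbP_\pi\{N_n\ge np/q-C\}=\lambda^{n+o(n)},
\]
where the infimum is over all \(\lambda\)-chains and all sets \(A_t\) of measure \(\mu\).
\end{proposition}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:counts} and \eqref{eq:rotation}. We prove the upper bound for the chain \eqref{eq:extremal}.

Since \(\mu\) is the left endpoint, \(G^q(y)\le y+p\) for all \(y\), with equality for some \(y\). At a point of equality, the left derivative of \(G^q\) is at least \(1\) and the right derivative is at most \(1\). The slope of \(T\) only jumps upwards. Hence the orbit of such a point avoids the integers, and \((G^q)'=1\) there. In particular \(G^q(0)<p\).

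Let \(y_j:=G^{-j}(0)\) for \(j\ge1\), and let \(k:=-\lceil y_j\rceil\). Then \(G^j(0)\ge k\), and so \(qk\le G^{jq}(0)<jp\). This gives
\begin{equation}
\label{eq:excess}
\lceil y_j\rceil+jp/q\ge1/q .
\end{equation}
No \(y_j\) is an integer, since otherwise \(G^j(0)=k\) and \(\rho=k/j<p/q\). The sequence \(y_{qi}+ip\) is nondecreasing in \(i\), and is bounded above by any positive point of equality. It therefore converges to a point of equality, so \((G^q)'(y_{qi})\to1\). Consequently
\begin{equation}
\label{eq:weights}
w_j:=\prod_{i=1}^j\lambda\sqrt{T'(y_i)}=\lambda^{j+o(j)},\qquad w_0:=1 .
\end{equation}

Let \(y\) be a non-integer. By \eqref{eq:lift}, the event \(\wt X_t\ge G(y)\) implies that either \(\wt X_{t-1}\ge\lceil y\rceil\), or both \(\wt X_{t-1}\ge y\) and \(U_t\ge T(\{y\})\). The last event has probability \(\lambda^2/D(\{y\})=\lambda\sqrt{T'(y)}\) and is independent of \(\wt X_{t-1}\). Iterating from an integer \(m\) along the points \(m+y_j\) gives
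\begin{equation}
\label{eq:renewal}
\bbP_\pi\{N_t\ge m\}\le w_t+\sum_{j=1}^tw_{j-1}\,\bbP_\pi\{N_{t-j}\ge m+\lceil y_j\rceil\}.
\end{equation}

Call \(tp/q-m\) the \emph{slack} of the pair \((t,m)\), and fix \(\beta>\lambda\). We claim that, for every real \(C\), one has \(\bbP_\pi\{N_t\ge m\}=O(\beta^t)\) uniformly over pairs with slack at most \(C\). If \(C\le-2\), the probability is zero, because \(N_t<1+x_t<2+tp/q\). By \eqref{eq:excess}, every pair on the right of \eqref{eq:renewal} has slack at most \(C-1/q\). By \eqref{eq:weights}, \(\sum_jw_j\beta^{-j}<\infty\). So the claim for \(C-1/q\) implies the claim for \(C\). Letting \(\beta\downarrow\lambda\) completes the proof.
\end{proof}

\subsection{Comparison with existing results}
\label{sec:comparison}

The function \(T\) is classical. \citet{tanner1984} showed that a set of measure \(s\) in a spectral expander has a neighborhood of measure at least \(T(s)\). Inequality \eqref{eq:soft-tanner} is a quantitative form of his second-moment argument. For \(n=2\), the positivity statement in Theorem~\ref{thm:counts} is his bound, and for general \(n\) the case \(\lceil x_n\rceil=n\) follows by iterating it. The new ingredients are the summation over levels, the probability estimate, and the chain \eqref{eq:extremal}, which shows that the iteration loses nothing at any horizon.

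\medskip
Hoffman's ratio bound \citep[see][]{haemers2021} says that a set which is never visited twice in a row has measure at most \(\lambda/(1+\lambda)\). This number solves \(G_\mu^2(0)=1\), so it is the right endpoint of the step \(\rho=1/2\). The case \(\lceil x_n\rceil=n\) of Theorem~\ref{thm:counts} is a necessary and sufficient condition for the events \(\{X_t\notin A_t\}\) to be jointly avoidable in every \(\lambda\)-chain. In this sense it is an analogue for Markov chains of the exact local lemma of \citet{shearer1985}. Circle homeomorphisms with a corner were studied by \citet{khanin1991}; we use only the elementary theory.

\medskip
For walks on undirected expanders, \citet{afwz1995} proved that the probability of \(n\) consecutive visits is at least \(\mu(\mu-2\lambda)^{n-1}\) when \(\mu>6\lambda\); see also \citet[Section~3]{hoory2006}. For a single set they also obtained the rate \(\mu-\lambda(1-\mu)\) by an argument that uses symmetry. Corollary~\ref{cor:all-visits} below gives this better rate for time-dependent sets and nonreversible chains, in the optimal range \(\mu\ge2\lambda/(1+\lambda)\).

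\medskip
Our sharpness statements refer to the class of chains for which \eqref{eq:hoeffding} is stated, and the chain \eqref{eq:extremal} is not reversible. For a reversible chain and a single set, the threshold for arbitrarily long runs of visits is Hoffman's value \(\lambda/(1+\lambda)\), because the chain can move back and forth. Dropping reversibility thus doubles this threshold exactly.

\section{General bounded observables}
\label{sec:general}

For real-valued observables the levels are no longer aligned, and their sum does not obey a closed recursion. Inequality \eqref{eq:soft-tanner} still applies to each level. It reduces the problem to one about couplings of real random variables, in which no Markov chain appears.

\paragraph{Setup.}
For a bounded random variable \(W\), let \(\cT W\) denote a variable with
\[
\bbP\{\cT W>w\}=T\big(\bbP\{W>w\}\big),\qquad w\in\bbR .
\]
Thus \(\cT\) multiplies the odds of exceeding each level by \(\lambda^{-2}\). Fix compactly supported laws \(\nu_1,\dots,\nu_n\). Call a sequence \(W_0=0,W_1,\dots,W_n\) \emph{admissible} if each \(W_t\) is distributed as \(V_t+Y_t\), for some pair \((V_t,Y_t)\) with \(V_t\sim\cT W_{t-1}\) and \(Y_t\sim\nu_t\). The joint law of each pair is arbitrary.

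\begin{theorem}
\label{thm:general}
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every \(\lambda\)-chain and all observables with \(f_t(X_t)\sim\nu_t\), there is an admissible sequence such that
\[
\bbP_\pi\{S_n>w\}\ge\tfrac12\lambda^{2n-2}\,\bbP\{W_n>w\},\qquad w\in\bbR .
\]
\item For every admissible sequence, there are a \(\lambda\)-chain and observables with \(f_t(X_t)\sim\nu_t\) such that \(\bbP_\pi\{S_n>w\}\le\bbP\{W_n>w\}\) for all \(w\).
\end{enumerate}
In particular, the infimum of \(\operatorname{ess\,sup}S_n\) over \(\lambda\)-chains equals the infimum of \(\operatorname{ess\,sup}W_n\) over admissible sequences.
\end{theorem}

\begin{proof}
(i) Put \(c_t:=\lambda^{-2(t-1)}\) and \(S_0:=0\). Let \(H_t(x,w)\) be a regular version of \(\bbP_\pi\{S_{t-1}>w\mid X_t=x\}\), and let
\[
h_{t,w}(x):=H_t(x,w-f_t(x))=\bbP_\pi\{S_t>w\mid X_t=x\}.
\]
Then \(H_{t+1}(\cdot,w)=P^*h_{t,w}\). Take \(\xi\in(0,1)\) independent of the chain, with distribution function \(\phi\), and define
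\[
\sigma_t:=\inf\{w:c_tH_t(X_t,w)\le\xi\},
\qquad
\tau_t:=\sigma_t+f_t(X_t).
\]
By right-continuity in \(w\),
\[
\bbP\{\sigma_t>w\}=\pi\big(\phi(c_tH_t(\cdot,w))\big),
\qquad
\bbP\{\tau_t>w\}=\pi\big(\phi(c_th_{t,w})\big).
\]
So \eqref{eq:soft-tanner}, applied to \(c_th_{t,w}\), says that \(\sigma_{t+1}\) stochastically dominates \(\cT\tau_t\).

Since \(\sigma_1=0\), we start with \(W_1:=\tau_1=f_1(X_1)\). Suppose that \(W_t\le\tau_t\). Then \(\sigma_{t+1}\) stochastically dominates \(\cT W_t\). On an enlarged probability space, there is therefore \(V_{t+1}\sim\cT W_t\) with \(V_{t+1}\le\sigma_{t+1}\). Put \(W_{t+1}:=V_{t+1}+f_{t+1}(X_{t+1})\le\tau_{t+1}\). This sequence is admissible, and \(\phi(y)\le2y\) gives
\[
\bbP\{W_n>w\}\le\bbP\{\tau_n>w\}\le2c_n\,\bbP_\pi\{S_n>w\}.
\]

\medskip\noindent
(ii) Let \(q_t\) be a nonincreasing function on \((0,1)\) that maps the uniform law to the law of \(W_t\). Let \(R_0\) be uniform. Given a uniform \(R_{t-1}\), put
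\[
R_t':=\min\big(T(R_{t-1}),U_t\big),
\qquad
V_t:=q_{t-1}\big(T^{-1}(R_t')\big),
\]
with \(U_t\) as in \eqref{eq:extremal}. By Lemma~\ref{lem:minification}, \(R_t'\) is uniform, so \(V_t\sim\cT W_{t-1}\). Moreover \(V_t\ge q_{t-1}(R_{t-1})\), because \(T^{-1}(R_t')\le R_{t-1}\). Using fresh randomness, draw \(Y_t\) from its prescribed conditional law given \(V_t\). Then draw a uniform \(R_t\) with \(q_t(R_t)=V_t+Y_t\). By induction, \(Y_1+\dots+Y_t\le q_t(R_t)\).

The pairs \((R_t,Y_t)\) form a Markov chain whose transitions factor through the step from \(R_{t-1}\) to \(R_t'\). They therefore contract variances by a factor of at most \(\lambda^2\), and Lemma~\ref{lem:embed} finishes the proof.
\end{proof}

The theorem yields an explicit counterpart of \eqref{eq:hoeffding}. For a random variable \(Y\) with an independent copy \(Y'\), write \(\Gamma(Y):=\bbE|Y-Y'|\) for its Gini mean difference.

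\begin{corollary}[Explicit tail bound]
\label{cor:gini}
For a \(\lambda\)-chain and observables \(f_t:\cX\to[a_t,b_t]\), let
\[
\Delta:=\frac{1-\lambda^2}{4}\sum_{t=1}^n\Gamma\big(f_t(X_t)\big).
\]
Then, for \(0\le\varepsilon<\Delta\),
\[
\bbP_\pi\{S_n-\bbE_\pi S_n>\varepsilon\}
\ge\frac{\Delta-\varepsilon}{2\sum_{t=1}^n(b_t-a_t)}\,\lambda^{2n}.
\]
\end{corollary}

\begin{proof}
Take the sequence from Theorem~\ref{thm:general}(i), and let \(V_{n+1}\sim\cT W_n\). With \(s_t(w):=\bbP\{W_t>w\}\), put
\[
\gamma_t:=\bbE V_{t+1}-\bbE W_t=\int_\bbR\big(T(s_t)-s_t\big)\,dw .
\]
For \(s\in[0,1]\) we have \(T(s)-s=(1-\lambda^2)s(1-s)/D(s)\), and both \(s(1-s)\) and \(T(s)(1-T(s))\) are at most \(s(1-s)/D(s)\). Since \(\Gamma(W_t)=2\int s_t(1-s_t)\,dw\), and similarly for \(V_{t+1}\), both \(\Gamma(W_t)\) and \(\Gamma(V_{t+1})\) are at most \(2\gamma_t/(1-\lambda^2)\). The triangle inequality gives \(\Gamma(Y_t)\le\Gamma(W_t)+\Gamma(V_t)\). Summing over \(t\) and using \(\gamma_0=0\),
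\[
\bbE V_{n+1}-\bbE_\pi S_n=\sum_{t=1}^n\gamma_t\ge\Delta .
\]
As \(T(s)\le\lambda^{-2}s\), Theorem~\ref{thm:general}(i) gives \(\bbP\{V_{n+1}>w\}\le2\lambda^{-2n}\bbP_\pi\{S_n>w\}\). Integrating over \(w>\bbE_\pi S_n+\varepsilon\) yields
\[
\Delta-\varepsilon\le2\lambda^{-2n}\,\bbE_\pi(S_n-\bbE_\pi S_n-\varepsilon)_+ .
\]
It remains to use \(S_n-\bbE_\pi S_n\le\sum_t(b_t-a_t)\).
\end{proof}

\paragraph{Discussion.}
The range of \(\varepsilon\) has the right order in \(n\) and \(1-\lambda\). For a set of measure \(1/2\) we get \(\Delta=n(1-\lambda^2)/8\), while the chain \eqref{eq:extremal} never deviates upwards by more than \(n(1-\lambda)/(1+\lambda)+1\). We do not expect a closed formula for the infimum in Theorem~\ref{thm:general} in general. In the limit \(\lambda=1\), the operator \(\cT\) is the identity, and the problem contains that of complete mixability \citep{wang2011}.

\section{Lower bounds for the moment generating function}
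\label{sec:mgf}

For a bounded positive \(g\), \citet[Lemma~2 and Proposition~5]{kachaiev2026} shows that each factor \(g(X_t)\) contributes at most \(R\) to \(\bbE_\pi\prod_tg_t(X_t)\), provided that
\begin{equation}
\label{eq:upper-secular}
R>\lambda\norm{g}_\infty
\qquad\text{and}\qquad
(1-\lambda)\,\pi\Big(\frac{g}{R-\lambda g}\Big)\le1 .
\end{equation}
Changing the sign of \(\lambda\) in the second condition reverses the inequality. The first condition, which keeps the resolvent in \eqref{eq:upper-secular} finite, looks superfluous after this change. It has to be kept nonetheless.

\paragraph{Setup.}
For \(s>0\), define the indefinite quadratic form
\[
J_s(h):=\la h,Q_{-s}h\ra=\pi(h)^2-s\Var_\pi(h),\qquad h\in L^2(\pi).
\]
For a \(\lambda\)-chain, \(\Var_\pi(Ph)\le\lambda^2\Var_\pi(h)\), which we write as
\begin{equation}
\label{eq:J-P}
J_{1/\lambda}(Ph)\ge J_\lambda(h).
\end{equation}

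\begin{theorem}
\label{thm:holder}
Let \((X_t)\) be a \(\lambda\)-chain, let \(g_t\ge0\) be bounded, and let \(r_t>0\) satisfy
\begin{equation}
\label{eq:lower-secular}
r_t\ge\lambda\norm{g_t}_\infty
\qquad\text{and}\qquad
(1+\lambda)\,\pi\Big(\frac{g_t}{r_t+\lambda g_t}\Big)\ge1 .
\end{equation}
Then \(\bbE_\pi\prod_{t=1}^ng_t(X_t)\ge\prod_{t=1}^nr_t\).
\end{theorem}

\begin{remark}
Let \(g=e^{\theta f}\) with \(f:\cX\to[a,b]\) and \(|\theta|(b-a)\le\log(1/\lambda)\). The root \(r\) of \((1+\lambda)\pi(g/(r+\lambda g))=1\) satisfies \(r\ge\inf g\ge\lambda\sup g\), so the theorem bounds the MGF from below. Moreover, \(g/(r+\lambda g)\) is a positive eigenfunction of \(h\mapsto g\,Q_{-\lambda}h\) with eigenvalue \(r\). The exponential rate is therefore exact whenever \(Q_{-\lambda}\) is a Markov operator.
\end{remark}

\begin{proof}
Let \(h_n:=g_n\) and \(h_t:=g_tPh_{t+1}\), so that \(\bbE_\pi\prod_tg_t(X_t)=\pi(h_1)\ge0\). Lemma~\ref{lem:indefinite} below and \eqref{eq:J-P} give
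\begin{equation}
\label{eq:J-chain}
J_\lambda(h_t)\ge r_t^2J_{1/\lambda}(Ph_{t+1})\ge r_t^2J_\lambda(h_{t+1}).
\end{equation}
The lemma also gives \(J_\lambda(h_n)\ge r_n^2J_{1/\lambda}(\one)=r_n^2\). Hence \(\pi(h_1)^2\ge J_\lambda(h_1)\ge\prod_tr_t^2\).
\end{proof}

\begin{lemma}[Indefinite resolvent bound]
\label{lem:indefinite}
If \(g\ge0\) and \(r>0\) satisfy \eqref{eq:lower-secular}, then \(J_\lambda(gh)\ge r^2J_{1/\lambda}(h)\) for all \(h\in L^2(\pi)\).
\end{lemma}

\begin{proof}
Put \(u:=\lambda g/r\). Condition \eqref{eq:lower-secular} says that
\[
0\le u\le1
\qquad\text{and}\qquad
\pi\Big(\frac{1-u}{1+u}\Big)\le\frac{1-\lambda}{1+\lambda}.
\]
Let \(\alpha:=\pi(h)\) and \(\beta:=\pi(uh)\). By Cauchy--Schwarz,
\[
(\alpha-\beta)^2=\pi\big((1-u)h\big)^2\le\frac{1-\lambda}{1+\lambda}\,\pi\big((1-u^2)h^2\big).
\]
Therefore
\begin{align*}
\frac{\lambda^2}{r^2}\Big(J_\lambda(gh)-r^2J_{1/\lambda}(h)\Big)
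&=(1+\lambda)(\beta^2-\lambda\alpha^2)+\lambda\,\pi\big((1-u^2)h^2\big)\\
&\ge\frac{1+\lambda}{1-\lambda}\Big[(1-\lambda)(\beta^2-\lambda\alpha^2)+\lambda(\alpha-\beta)^2\Big]\\
&=\frac{1+\lambda}{1-\lambda}\,(\beta-\lambda\alpha)^2\ \ge\ 0 . \qedhere
\end{align*}
\end{proof}

For indicators, this gives a quantitative description of the top step of the staircase.

\begin{corollary}[Consecutive visits]
\label{cor:all-visits}
Let \(\pi(A_t)=\mu\ge2\lambda/(1+\lambda)\) for all \(t\). Then every \(\lambda\)-chain satisfies
\[
\bbP_\pi\{X_t\in A_t\text{ for all }t\le n\}\ge\mu\big(\mu-\lambda(1-\mu)\big)^{n-1}.
\]
If also \(\mu\le1/(1+\lambda)\), some \(\lambda\)-chain attains equality for every \(n\). If instead \(\mu<2\lambda/(1+\lambda)\), the probability vanishes for some \(\lambda\)-chain and all large \(n\).
\end{corollary}

\begin{proof}
Assume \(n\ge2\). Put \(g_t:=\one_{A_t}\) and \(r:=\mu-\lambda(1-\mu)\). Then \(r\ge\lambda\), condition \eqref{eq:lower-secular} holds, and \(J_\lambda(g_t)=\mu r\). By \eqref{eq:J-chain} and \eqref{eq:J-P}, the nonnegative function \(k:=Ph_2\) satisfies \(J_{1/\lambda}(k)\ge\mu r^{2n-3}\). Cauchy--Schwarz and Acz\'el's inequality \((xx'-yy')^2\ge(x^2-y^2)(x'^2-y'^2)\) now give
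\[
\pi(g_1k)\ge\pi(g_1)\pi(k)-\sqrt{\Var_\pi(g_1)\Var_\pi(k)}
\ge\sqrt{J_\lambda(g_1)\,J_{1/\lambda}(k)}\ge\mu r^{n-1}.
\]
If \(\lambda/(1+\lambda)\le\mu\le1/(1+\lambda)\), then \(Q_{-\lambda}\) is a Markov operator on two states of masses \(\mu\) and \(1-\mu\). It remains in the first state with probability \(r\), so it attains equality. The last assertion follows from Theorem~\ref{thm:counts}(ii) and Proposition~\ref{prop:staircase}.
\end{proof}

\paragraph{Discussion.}
For an indicator, the second condition in \eqref{eq:lower-secular} has a positive solution as soon as \(\mu>\lambda/(1+\lambda)\). The first condition holds for the largest solution exactly when \(\mu\ge2\lambda/(1+\lambda)\). Between these two values the expectation can vanish, so the first condition cannot be weakened by any constant factor. At \(\mu=2\lambda/(1+\lambda)\) the rate in Corollary~\ref{cor:all-visits} equals \(\lambda\), and Proposition~\ref{prop:exponent} shows that it is exact for every \(\lambda\in(0,1)\). The worst-case rate thus jumps from \(\lambda\) to \(0\) at the threshold.

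\section{Conclusions}

The contraction bound behind Hoeffding's inequality also determines which deviations a Markov chain must be able to produce. For visit counts the boundary is the orbit of a circle map, and the probability of reaching it, up to two visits, is at least \(\lambda^n/n\). Three questions remain open. The first is the exact worst-case probability in the interior of the steps, which Corollary~\ref{cor:all-visits} gives only for the event \(N_n=n\) with \(2\lambda/(1+\lambda)\le\mu\le1/(1+\lambda)\). The second is whether the base \(\lambda^2\) in Section~\ref{sec:general} can be replaced by \(\lambda\) after a bounded shift of the level. The third is the analogue of the staircase for reversible chains with time-dependent sets.

\end{document}
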